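# When Does the Open-Source Race Settle? Common Bars, Exponential Means and Gumbel Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the AI race of Mladenovic, Courville and Gidel, releasing a model adds a vector of gains to the teams' progress, and each team maximizes its lead over its best rival. We ask which anonymous continuous objectives make such a race stable *whatever the gains are*. For objectives that rise strictly with own progress and do not rise with rivals' progress, we prove that improvement dynamics converge in every finite race if and only if there is a *common bar*: a nondecreasing transformation of each team's payoff equals its progress minus a quantity shared by all teams. For four or more teams and smooth nondegenerate objectives, existence of a pure equilibrium in every race where two teams choose between open and closed already forces a common bar.

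For four or more teams we also solve two families completely. Among symmetric, monotone, translation-equivariant benchmarks of the rivals, pure equilibria are guaranteed, up to an additive constant, only by exponential means and their limits: the minimum, the mean and the maximum. If teams maximize their probability of winning under i.i.d. noise with a square-integrable density, only Gumbel noise guarantees them. Finally, add i.i.d. noise with any fixed finite-variance law to the original game. If the law is Gumbel or a point mass, a pure equilibrium always exists. Otherwise, deciding whether one exists is NP-hard.

## 1 Introduction

An AI development team that opens its model helps itself, through community contributions, and helps each competitor by a different amount. Mladenovic, Courville and Gidel [1] turn this tension into a game and use its pure Nash equilibria to explain release decisions. Such an explanation needs pure equilibria to exist. Because spillovers are hard to measure, one would like existence to hold for all of their possible values.

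The teams' objective is also uncertain. In [1] it is the lead over the best rival. A team might instead watch its two best rivals, or maximize its expected lead, or maximize its chance of finishing first. We show that stability is decided by this modeling choice, and we determine which choices provide it.

**Our assumptions:**

We keep the additive gains of [1] and allow them to take arbitrary real values. All teams have the same objective, which depends continuously on own and rival progress but not on the rivals' names. When the objective depends only on the gaps between teams, as in contributions 3–5, the results also hold with all gains required to be nonnegative.

**Our contributions:**

1. *Convergence.* Suppose payoffs rise strictly with own progress and do not rise with rivals' progress. Then improvement dynamics converge for all finite menus of release options exactly when there is a common bar (Theorem 1).
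2. *Existence.* For $n\ge4$ teams and smooth nondegenerate objectives, a common bar is necessary even for the existence of pure equilibria, and even if only two teams have an open/closed decision (Theorem 2).
3. *Benchmarks.* For $n\ge4$, we classify all symmetric, monotone, translation-equivariant benchmarks of the rivals that guarantee pure equilibria, with no smoothness assumption. Up to constants they form a one-parameter family, and the model of [1] is an endpoint of it (Theorem 3).
4. *Winner takes all.* For $n\ge4$ and i.i.d. noise with a square-integrable density, maximizing the probability of winning guarantees pure equilibria exactly when the noise is Gumbel (Theorem 4).
5. *Complexity.* The authors of [1] propose proving that existence of *any* pure equilibrium is NP-hard to decide, and studying uncertainty. In their noiseless game an equilibrium always exists. The proposed hardness holds under every fixed i.i.d. finite-variance noise law other than Gumbel laws and point masses (Theorem 5).

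A common bar also gives pure equilibria under partial open-sourcing, with no concavity assumption (Corollary 1).

## 2 Related Work

**AI Race Related Work**

Game-theoretic models of the AI race go back to Armstrong, Bostrom and Shulman [2]. Recent work studies openness regulation [3], racing with logit prize shares [4], and leaderboard competition [5]. These papers start from specified forms of payoff. The paper [1] proves existence for continuous actions and studies the hardness of deciding whether a discrete equilibrium other than the all-closed profile exists. We take its spillover structure as given and treat the objective as the unknown.

**Equilibrium Existence Related Work**

Our sufficiency argument uses a potential in the sense of Monderer and Shapley [6]. Characterizations of the primitives that guarantee equilibria are known for weighted congestion games, where affine and exponential costs appear [7], for cost sharing [8], and for the aggregation of local utilities [9]. Our question follows that tradition.

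Closest in spirit, Nocke and Schutz [10] characterize the demand systems whose pricing games have a potential after a transformation of payoffs. They start from the potential, whereas we derive it from convergence or from equilibrium existence. Ewerhart [11] uses small improvement cycles to obtain necessary conditions for ordinal potentials. The cycles in our Lemma 1 instead combine one small move with one large move. The path infimum in Theorem 1 adapts a standard construction from cyclic monotonicity [12].

**Contests and Random Utility Related Work**

The noisy race is a rank-order tournament [13]. Logit winning probabilities and Gumbel noise have been characterized through choice axioms [14, 15, 16]. Exponential means have been characterized among quasi-arithmetic means [17]. We assume neither a choice axiom nor separability: both follow from equilibrium existence. One step of Theorem 5 is essentially Yellott's theorem [16].

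## 3 Model

There are $n\ge2$ teams with baseline progress $d\in\mathbb R^n$. Team $i$ chooses a vector of gains $v_i$ from a nonempty compact menu $A_i\subset\mathbb R^n$. The outcome is
$$\mu=d+v_1+\dots+v_n,$$
and team $i$ receives $U_i(\mu)$. We call $(d,A_1,\dots,A_n)$ a *race*. It is *finite* if all menus are finite.

In a *binary race*, team $i$ chooses $a_i\in\{0,1\}$ (closed or open) and $\mu=d+\mathcal Da$. Column $i$ of $\mathcal D$ lists the own gain $\delta_i$ and the spillovers $\Delta_{ij}$. This is the discrete model of [1]. A *duel* is a binary race in which all columns other than the first two are zero.

**Objectives.** An *objective* $U=(U_1,\dots,U_n)$ is always continuous and anonymous: $U_i(x)=U_1(x_i,x_{-i})$, and $U_1$ is symmetric in its last $n-1$ arguments. It is *competitive* if $U_i$ is strictly increasing in $x_i$ and nonincreasing in every other coordinate. The objective of [1] is $U_i(x)=x_i-\max_{j\ne i}x_j$.

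We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, $\bar x$ for the mean of $x$, and $r_i=ne_i-\mathbf 1$. If $U(x+c\mathbf 1)=U(x)$ for all $x$ and $c$, adding multiples of $\mathbf 1$ to $d$ or to gain vectors changes no payoff. All gains can then be made nonnegative.

**Definition 1.** An objective has a *common bar* if there are a function $P:\mathbb R^n\to\mathbb R$ and a nondecreasing function $\phi$ on the range of $U_1$ such that
$$\phi(U_i(x))=x_i-P(x)\qquad\text{for all } i \text{ and } x.$$

**Cycles.** An *improvement cycle* is a closed sequence of unilateral deviations, each strictly profitable. A finite race without one reaches a pure Nash equilibrium along every maximal sequence of profitable deviations.

We call $U$ *duel-stable* if every duel has a pure Nash equilibrium. A $2\times2$ game has no pure equilibrium exactly when its four profiles form an improvement cycle. So $U$ is duel-stable if and only if no $x,y,w\in\mathbb R^n$ satisfy
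$$
\begin{aligned}
U_1(y)&>U_1(x), & U_2(y+w)&>U_2(y),\\
U_1(x+w)&>U_1(y+w), & U_2(x)&>U_2(x+w).
\end{aligned}\tag{1}
$$
The corresponding duel has baseline $x$ and columns $y-x$ and $w$.

**Example.** Let four teams maximize their lead over the average of their two best rivals. Take $d=(0,3,0,0)$ and columns $(9,0,17,3)$ and $(0,4,6,6)$. At the profiles $00,10,11,01$, the first two teams receive
$$(-1.5,\,3),\qquad(-1,\,-10),\qquad(-7,\,-9),\qquad(-6.5,\,1).$$
This is an improvement cycle, so the duel has no pure equilibrium.

## 4 Nash Equilibrium - Discrete Actions

### 4.1 Convergence to Pure Nash Equilibrium

**Theorem 1 (Common Bar).** *Let $n\ge2$ and let $U$ be competitive. No finite race has an improvement cycle if and only if $U$ has a common bar.*

*Proof.* **Direction ($\Leftarrow$).** Put $\Phi=\sum_i(v_i)_i-P(\mu)$. If team $i$ deviates and moves the outcome from $x$ to $y$, then $\Phi$ changes by $\phi(U_i(y))-\phi(U_i(x))$. This is nonnegative for a profitable deviation.

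Suppose there is an improvement cycle. By continuity, it remains one when $d$ is replaced by $d+e$ for any small $e\in\mathbb R^n$. Along each of these cycles $\Phi$ is constant. Hence, for a step $x\to y$ by team $i$, the function $\phi$ is constant on $[U_i(x+e),U_i(y+e)]$. For small $e$ all these intervals contain $(U_i(x)+U_i(y))/2$. Therefore $\xi\mapsto\xi_i-P(\xi)$ is constant near $x$ and near $y$.

Some profile on the cycle is entered by a team $i$ and left by a team $j\ne i$. Near its outcome, $\xi_i-\xi_j$ would be constant, which is absurd.

**Direction ($\Rightarrow$).** A *walk* is a finite sequence of points of $\mathbb R^n$ in which each step is assigned to a team whose payoff strictly rises. Let $w_i$ be the sum of the displacements assigned to team $i$. The *cost* of the walk is $\sum_i(w_i)_i$.

If $K>\|y-x\|_\infty$, the displacement $Kr_i+(y-x)/n$ raises coordinate $i$ and lowers all others. Taking these steps for $i=1,\dots,n$ gives
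$$\text{a walk from $x$ to $y$ of cost at most } n^2K.\tag{2}$$

We claim that every walk from $0$ to $0$ has nonnegative cost. Suppose one has negative cost, and concatenate its $n!$ copies under all relabelings of the teams. In the resulting walk, the entries $(w_i)_i$ are equal and negative, the entries $(w_i)_j$ with $j\ne i$ are equal, and $\sum_iw_i=0$. Thus $w_i=-Kr_i$ for some $K>0$.

Append the steps $Kr_1,\dots,Kr_n$. Now each team's displacements sum to zero. Let $A_i$ be the set of partial sums of team $i$'s displacements, and let $d=0$. The walk is an improvement cycle of this finite race, a contradiction. This proves the claim.

Define $P(y)$ as the infimum of the costs of walks from $0$ to $y$. By the claim and (2), $P$ is finite and Lipschitz. By anonymity it is symmetric. If $U_i(x)<U_i(y)$, appending the step $x\to y$ gives $P(y)\le P(x)+y_i-x_i$, that is,
$$x_i-P(x)\le y_i-P(y).$$
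Replacing $y$ by $y+\eta e_i$ and letting $\eta\downarrow0$ extends this inequality to the case $U_i(x)=U_i(y)$. So $x_i-P(x)$ is a nondecreasing function of $U_i(x)$. By symmetry it is the same function for every $i$. ∎

The theorem gives a common rationale for openness. Under any competitive objective that always converges, a team wants to open if its community gain $\delta_i$ exceeds the amount by which its release raises the bar. It wants to stay closed if the gain is smaller.

### 4.2 The Existence of Pure Nash Equilibrium - Smooth Objectives

The cycles built above may need large menus, and a game with a cycle can still have an equilibrium. We now show that, with four teams, existence in duels is usually enough to force a common bar.

For a $C^1$ objective write $g=\nabla U_1$ and $h=\nabla U_2$. When $h(x)\ne0$, define the line
$$L_x=g(x)+\mathbb R\,h(x).$$
Let $\sigma$ swap coordinates 1 and 2, and let $\tau$ swap coordinates 3 and 4.

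**Lemma 1.** *Let $U$ be $C^1$ and duel-stable. Suppose $U_1(x)=U_1(y)$ and $g(y)\neq0$. Then no $w$ satisfies*
$$(g(x)-g(y))\cdot w>0,\qquad h(y)\cdot w>0>h(x)\cdot w.\tag{3}$$
*In particular, $L_x$ and $L_y$ are coplanar whenever both are defined.*

*Proof.* A small positive multiple of such a $w$ satisfies the last three inequalities of (1). Moving $y$ slightly along $g(y)$ preserves them and gives the first. So (3) has no solution. The vectors $g(x)-g(y)$, $h(x)$ and $h(y)$ are therefore linearly dependent, which means that the lines are coplanar. ∎

For $n\ge4$, call a point $y$ *generic* if $g_3\ne g_4$ and $h_3\ne h_4$ at $y$, and $\partial_1U_j(y)\ne0$ for $j=2,3,4$. At a generic point put
$$\gamma=\frac{g_3-g_4}{h_3-h_4},\qquad \ell=g-\gamma h.$$

**Lemma 2 (Concurrency).** *Let $n\ge4$, let $U$ be $C^1$ and duel-stable, and let $y$ be generic. Then $\gamma(y)>0$. Moreover, $\ell(y)\in L_x$ for every $x$ with $U_1(x)=U_1(y)$ and $h(x)\ne0$.*

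*Proof.* The point $\tau y$ lies on the same level of $U_1$ as $y$, and its gradients are $\tau g(y)$ and $\tau h(y)$. Since $h_1\ne0$ and $h_3\ne h_4$ at $y$, the vectors $h(y)$ and $h(\tau y)$ are independent. Also
$$g(\tau y)-g(y)=-\gamma(y)\,\big(h(y)-h(\tau y)\big).$$
If $\gamma(y)<0$, then (3) would be solvable with $x=\tau y$. Since $\gamma(y)\neq0$, we get $\gamma(y)>0$.

The point $\ell=\ell(y)$ is fixed by $\tau$. So the nonparallel lines $L_y$ and $L_{\tau y}$ meet at $\ell$, and they span the plane
$$\Pi=g(y)+\operatorname{span}\{h(y),\,e_3-e_4\}.$$
By Lemma 1, every line $L_x$ on this level is coplanar with each of them. Such a line either lies in $\Pi$ or passes through $\ell$. Indeed, if it contains a point $q\notin\Pi$, it lies in the plane through $q$ and $L_y$ and in the plane through $q$ and $L_{\tau y}$. These planes meet in the line through $q$ and $\ell$.

Choose $k\in\{3,4\}$ with $g_k(y)\ne g_2(y)$, and obtain $y'$ from $y$ by swapping coordinates $2$ and $k$. Then $y'$ is on the same level, $g(y')\neq0$, and $h_1(y')=\partial_1U_k(y)\ne0$. The first two coordinates of $g(y')$ are $g_1(y)$ and $g_k(y)$. However, since $h_1(y)\ne0$, a point of $\Pi$ with first coordinate $g_1(y)$ has second coordinate $g_2(y)$. So $L_{y'}$ is not contained in $\Pi$, and it passes through $\ell$.

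A line in $\Pi$ that misses $\ell$ is not coplanar with $L_{y'}$. By Lemma 1, every $L_x$ on the level therefore contains $\ell$. ∎

Call an objective *regular* if it is $C^1$, satisfies $\partial_iU_i>0>\partial_jU_i$ everywhere for $j\ne i$, and has $\partial_3U_1\ne\partial_4U_1$ on a dense set. The last condition says that two rivals typically do not matter equally at the margin.

**Theorem 2 (Existence Forces a Common Bar).** *Let $n\ge4$. For a regular objective the following are equivalent:*

1. *Every duel has a pure Nash equilibrium.*
2. *No finite race has an improvement cycle.*
3. *The objective has a common bar.*

*Proof.* Given Theorem 1, only $1\Rightarrow3$ remains. The sign conditions in coordinates 1 and 3 show that $g$ and $h$ are independent everywhere. So $(U_1,U_2)$ is an open map, and its range $R$ is open.

The generic points form an open dense set $\mathcal G$ with $\sigma\mathcal G=\mathcal G$. The range $I$ of $U_1$ is an open interval, and $J=U_1(\mathcal G)$ is open and dense in $I$. By Lemma 2, $\ell(y)$ is the unique common point of the lines on the level of $y$. We may therefore write it as $\ell(u)$, where $u=U_1(y)\in J$. This function is continuous, as one sees by moving $y$ along $e_1$. Since $\gamma>0$, it satisfies $\ell_1>0>\ell_2$.

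Let $x$ be generic, with $U_1(x)=u$ and $U_2(x)=v$. Anonymity gives $g(\sigma x)=\sigma h(x)$ and $h(\sigma x)=\sigma g(x)$. Evaluating at $x$, we obtain $\sigma\ell(v)=h-\gamma^{-1}g=-\gamma^{-1}\ell(u)$. With $\hat\ell=\ell/\|\ell\|$, this says
$$\hat\ell(u)=-\sigma\hat\ell(v).\tag{4}$$
By density and continuity, (4) holds on all of $R\cap(J\times J)$.

Each $u_0\in I$ lies in the first side of an open rectangle $I_1\times I_2\subset R$. Fixing $v\in I_2\cap J$ in (4) shows that $\hat\ell$ is constant on $I_1\cap J$. Since $I$ is connected and $J$ is dense, $\hat\ell$ is constant on $J$. Now (4) reads $\hat\ell=-\sigma\hat\ell$. Hence $\ell(u)=\kappa(u)(e_1-e_2)$ with $\kappa$ positive and continuous on $J$.

Thus $e_1-e_2$ lies in the span of $g$ and $h$ on $\mathcal G$, and by continuity everywhere. Its coefficients are unique and continuous. By anonymity they have the form
$$e_1-e_2=\alpha(x)\,g(x)-\alpha(\sigma x)\,h(x).\tag{5}$$
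We have $\alpha=1/\kappa(U_1)$ on $\mathcal G$, and so on the open set $U_1^{-1}(J)$. For any $x$, moving along $e_1$ shows that $1/\kappa$ extends continuously to a neighborhood of $U_1(x)$, with value $\alpha(x)$ at $U_1(x)$. These extensions agree because $J$ is dense.

Let $\phi$ be an antiderivative of the resulting nonnegative function on $I$. By (5), $\phi(U_1)-\phi(U_2)$ and $x_1-x_2$ have the same gradient. Both vanish at $0$, so they are equal. By anonymity, $P(x)=x_i-\phi(U_i(x))$ does not depend on $i$. ∎

In (5) we have $\alpha>0$, since $h$ is never a multiple of $e_1-e_2$. So for $n\ge4$, the regular winning probabilities that guarantee pure equilibria are exactly those of the form $\phi^{-1}(x_i-P(x))$, with $P$ making them sum to one. The same form appears in the additive perturbed utility model of stochastic choice [18].

**Remark 1 (the density condition cannot be dropped).** Let $n\ge4$ and $m_i=x_i-\bar x$. Take a smooth $b:\mathbb R\to[0,1]$ with $b(0)=1$ that vanishes on $[1/4,\infty)$, and put
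$$U_i=m_i-\eta\, b\big(\|x-\bar x\mathbf 1-r_i\|_2^2\big).$$
For small $\eta\in(0,1)$ the sign conditions hold. Team $i$ pays the penalty only if $m_i>2$ and $m_j<0$ for all $j\ne i$.

In any race, let each team choose an action maximizing its $m_i$, a choice that does not depend on the others' actions. Teams that pay no penalty are then best-responding. If some team $i$ pays, switch it to a best response. Afterwards $m_i\ge U_i>0$, so no other team pays, and the profile is an equilibrium.

Yet there is no common bar. Points with $x_3-x_4$ large force $\phi(u)-\phi(v)=u-v$ for all $u,v$, and the identity $\phi(U_1)-\phi(U_2)=x_1-x_2$ then fails at $x=r_1$.

### 4.3 The Existence of Pure Nash Equilibrium - Benchmarks

The objective of [1] is not smooth, so it needs a different argument. A *benchmark* is a symmetric nondecreasing function $B:\mathbb R^{n-1}\to\mathbb R$ with $B(\xi+c\mathbf 1)=B(\xi)+c$. Examples include every order statistic and every rank-weighted average. A benchmark is automatically 1-Lipschitz in the maximum norm. The exponential means are
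$$B_\beta(\xi)=\frac1\beta\log\Big(\frac1{n-1}\sum_je^{\beta\xi_j}\Big),$$
with the limits $B_{-\infty}=\min$, $B_0=\text{mean}$ and $B_\infty=\max$.

**Theorem 3 (Classification of Benchmarks).** *Let $n\ge4$ and $U_i(x)=x_i-B(x_{-i})$ for a benchmark $B$. Then $U$ is duel-stable if and only if $B-B_\beta$ is constant for some $\beta\in[-\infty,\infty]$. These objectives have a common bar for every $n\ge2$.*

*Proof.* **Direction ($\Leftarrow$).** An additive constant can be absorbed into $\phi$. The following choices give common bars, so Theorem 1 applies.

| $\beta$ | $P(x)$ | $\phi(u)$ |
|---|---|---|
| finite, nonzero | $\beta^{-1}\log\sum_{j=1}^ne^{\beta x_j}$ | $-\beta^{-1}\log(1+(n-1)e^{-\beta u})$ |
| $0$ | $\bar x$ | $(n-1)u/n$ |
| $\infty$ | $\max_jx_j$ | $\min(u,0)$ |
| $-\infty$ | $\min_jx_j$ | $\max(u,0)$ |

**Direction ($\Rightarrow$).** For $z\in\mathbb R^{n-2}$, call $F_z(t)=B(t,z)$ a *section*. Sections are nondecreasing and 1-Lipschitz. Write $F^c(t)=F(t-c)+c$. Since $F_z^c=F_{z+c\mathbf 1}$, such a shift of a section is again a section.

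**Step 1: comparing sections.** *If sections $F,G$ are differentiable at $t_0,t_1$ respectively and $F'(t_0)>G'(t_1)$, then $F-G^c$ is nondecreasing for $c=F(t_0)-G(t_1)$.*

Replacing $(G,t_1)$ by $(G^c,t_1+c)$, we may assume $F(t_0)=G(t_1)$. Write $F=F_z$ and $G=F_{z'}$. If $F-G$ is not nondecreasing, there is a point $s$ with $G'(s)>F'(s)\ge0$. Choose $\lambda>0$ with $\lambda G'(s)>1>\lambda F'(s)$, and put
$$x=(s,\,t_0+\eta,\,z),\qquad y=(s,\,t_1+\eta,\,z'),\qquad w=-2\eta\,(\lambda,1,0,\dots,0).$$
As $\eta\downarrow0$, both $U_1(y)-U_1(x)$ and $U_1(x+w)-U_1(y+w)$ equal $\eta(F'(t_0)-G'(t_1))+o(\eta)$. Also
$$
\begin{aligned}
U_2(y+w)-U_2(y)&=2\eta(\lambda G'(s)-1)+o(\eta),\\
U_2(x)-U_2(x+w)&=2\eta(1-\lambda F'(s))+o(\eta).
\end{aligned}
$$
So (1) holds for small $\eta$, a contradiction.

**Step 2: every section is convex or concave.** For a section $F$, the set
$$S=\{c:F-F^c\text{ is nondecreasing}\}$$
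is closed, and closed under addition. If $F'(t_0)>F'(t_1)$, then $F(t_0)-F(t_1)\in S$ by Step 1. This number is nonzero and has the sign of $t_0-t_1$, because $F'(t_0)>0$.

Suppose $F$ is neither convex nor concave. Then $S$ contains numbers of both signs, which makes it a group. Indeed, for $c,c'\in S$ of opposite signs, there are positive integers $k,k'$ with $kc+k'c'$ arbitrarily close to $0$, so $-c\in S$.

Moreover, for some $t_1$ the set $\{t_0:F'(t_0)>F'(t_1)\}$ has positive measure, and $F$ is injective on it. So $S$ is an uncountable closed subgroup of $\mathbb R$, and $S=\mathbb R$. Then $F$ is affine, a contradiction.

**Step 3: all sections are shifts of one another.** Any two sections differ by a bounded function, so they have the same slopes at $\pm\infty$. If these two slopes coincide, all sections are affine with the same slope. By symmetry, $B$ is then the mean plus a constant.

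Otherwise the sections are all convex or all concave, and none is affine. Replacing $B(\xi)$ by $-B(-\xi)$ replaces $U(x)$ by $-U(-x)$. This reverses improvement cycles and exchanges $B_\beta$ with $B_{-\beta}$. So we may assume that the sections are convex.

Let $F=F_0$ and $G=F_z$. Choose $p$ strictly between the asymptotic slopes so that $F(t)-pt$ and $G(t)-pt$ have unique minimizers $t_F$ and $t_G$. Only countably many $p$ fail this. Apply Step 1 at differentiability points $t_0\downarrow t_F$ and $t_1\uparrow t_G$. In the limit, $F-G^c$ is nondecreasing for $c=F(t_F)-G(t_G)$. Exchanging the roles of $F$ and $G$ shows that it is also nonincreasing.

So $F-G^c$ is constant. Hence $t_F=t_G+c$, and evaluating at $t_F$ shows that the constant is zero. We have proved that
$$B(t,z)=F(t-C(z))+C(z)\tag{6}$$
for some function $C$. The shifts $F^c$ are pairwise distinct and nondecreasing in $c$. Therefore $C$ is unique, symmetric and nondecreasing, with $C(z+c\mathbf 1)=C(z)+c$ and $C(0)=0$.

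**Step 4: identifying $F$.** First suppose that $F'\in\{0,1\}$ almost everywhere. Then $B(t,z)=\max(t+c_1,\,C(z)+c_2)$ for constants $c_1,c_2$. By symmetry, $B\ge\max+c_1$. On the open set where this inequality is strict, all partial derivatives of $B$ vanish. Since $B(\xi+c\mathbf 1)=B(\xi)+c$, that set is empty, and $B=B_\infty+c_1$.

Otherwise the right derivative $F'$ lies in $(0,1)$ on some interval. Put $K(s)=C(s,0,\dots,0)$, and let $k=K'\in[0,1]$, which exists almost everywhere. By (6) and symmetry,
$$F(t-K(s))+K(s)=F(s-K(t))+K(t).$$
Write $p=F'(t-K(s))$ and $q=F'(s-K(t))$. For almost every $(s,t)$, differentiation gives $p=(1-q)k(t)$ and $q=(1-p)k(s)$. Eliminating $q$,
$$p\,(1-k(t))=(1-p)\,k(t)\,(1-k(s)).$$
Define $O=F'/(1-F')$ and $\rho=k/(1-k)$, with values in $[0,\infty]$. For almost every $s$ with $k(s)<1$, we obtain
$$O(t-K(s))=(1-k(s))\,\rho(t)\quad\text{for almost every }t.\tag{7}$$

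The function $K$ is not the identity. If it were, we would have
$$C(0,1,\dots,1)=1+K(-1)=0<1=C(0,1,0,\dots,0),$$
contrary to monotonicity. This is where $n\ge4$ is used.

So (7) holds for some $s$, and this shows that $0<k<1$ on a set of positive measure. On that set $K$ is injective. Applying (7) again, uncountably many translates of $O$ are almost everywhere positive multiples of $\rho$. By right continuity, they are positive multiples of one another everywhere.

The numbers $c$ for which $O(\cdot+c)$ is a positive multiple of $O$ thus form a dense subgroup of $\mathbb R$. Since $O$ is positive and finite on an interval, it is so everywhere. The function $\log O-\log O(0)$ is monotone, and additive on the dense subgroup. Hence $O(t)=O(0)e^{\beta t}$, with $\beta>0$ because $F$ is convex and not affine.

Integrating $F'=O/(1+O)$ gives $e^{\beta F(t)}=Ae^{\beta t}+A'$ with $A,A'>0$. By (6), the function
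$$e^{\beta B(\xi)}-A\sum_je^{\beta\xi_j}$$
does not depend on $\xi_1$, so by symmetry it is constant. Adding $c\mathbf 1$ to $\xi$ multiplies it by $e^{\beta c}$, so it is zero. Thus $B-B_\beta$ is constant. ∎

The stability of the model in [1] is therefore exceptional. For $n\ge4$, it is lost if any fraction strictly between $0$ and $1$ of the weight on the best rival is moved to the second-best rival. The next result shows that four is the exact threshold in Theorem 3.

**Proposition 1.** *For $n=3$, every convex benchmark gives a pure Nash equilibrium in every binary race.*

*Proof.* With indices modulo 3, we have $U_i=x_i-x_{i+2}-\psi(x_{i+1}-x_{i+2})$, where $\psi(t)=B(t,0)$ is convex. Subtract multiples of $\mathbf 1$ so that column $i$ has a zero in position $i$. If its other two entries do not have strictly opposite signs, team $i$ has a weakly dominant action, which we fix.

Relabel the actions of each remaining team $i$ so that its column is positive in position $i+1$ and negative in position $i+2$. Then $x_{i+1}-x_{i+2}$ increases in $a_i$ and decreases in the other remaining actions. By convexity of $\psi$, the remaining game is supermodular. Every finite supermodular game has a pure Nash equilibrium [19]. ∎

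### 4.4 The Existence of Pure Nash Equilibrium - Probability of Winning

Now let final progress be $x_i+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. and unknown to all teams when they act. The noise is *Gumbel* if its distribution function is $\exp(-ce^{-\beta t})$ for some $c,\beta>0$. In that case team $i$ wins with probability $e^{\beta x_i}/\sum_je^{\beta x_j}$, and the expected maximum is $\beta^{-1}\log\sum_je^{\beta x_j}$ plus a constant. These are the standard logit formulas (see [15]).

**Theorem 4 (Only Gumbel Noise Is Stable).** *Let $n\ge4$, let the noise have a square-integrable density, and let*
$$U_i(x)=\Pr\big[x_i+\varepsilon_i>x_j+\varepsilon_j\text{ for all }j\ne i\big].$$
*If the noise is Gumbel, $U$ has a common bar. Otherwise some duel has no pure Nash equilibrium.*

*Proof.* For Gumbel noise, take $\phi=\beta^{-1}\log$. Conversely, suppose $U$ is duel-stable. In this proof, $f$ is the density and $F$ the distribution function. For $i\ne j$, Fubini's theorem gives $\partial_jU_i=-H_{ij}$, where
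$$H_{ij}(x)=\int f(t-x_i)\,f(t-x_j)\prod_{k\ne i,j}F(t-x_k)\,dt.$$
These functions are continuous because translation is continuous in $L^2$. Since $\sum_iU_i=1$, the objective is $C^1$.

Consider $y=-be_4$ with $b\ge0$. At $b=0$, all $H_{ij}$ are equal and positive. The quantity $H_{12}=H_{13}$ is nondecreasing in $b$. The quantity $H_{14}$ is integrable in $b$, being the derivative of $U_1$ along this ray. So $0<H_{14}<H_{13}$ on some interval of positive values of $b$.

For those $b$ we have $h=\sigma g$ at $y$. Hence $y$ is generic, $\gamma=1$, and $\ell(y)=g-\sigma g$ is a multiple of $e_1-e_2$. The corresponding values $U_1(y)$ fill a nondegenerate interval $J\subset(1/n,1/3]$.

Next consider $x=a(e_1+e_3)$. As $a$ goes from $0$ to $\infty$, $U_1(x)$ goes continuously from $1/n$ to $1/2$. So $U_1(x)\in J$ for uncountably many $a>0$. For each of them, either $h(x)=0$, or Lemma 2 shows that $L_x$ contains a multiple of $e_1-e_2$. In both cases $g_3h_4=g_4h_3$ at $x$, that is,
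$$H_{13}H_{24}=H_{14}H_{23}.\tag{8}$$

Let $t_*=\inf\{t:F(t)>0\}\ge-\infty$, let $\nu=f/F$ on $(t_*,\infty)$, and let $W(t)=F(t-a)^2F(t)^{n-2}$. With integrals over $t>t_*+a$,
$$H_{13}=\int\nu(t-a)^2\,W,\qquad H_{24}=\int\nu(t)^2\,W,\qquad H_{14}=H_{23}=\int\nu(t-a)\,\nu(t)\,W.$$
Clearly $H_{13}>0$. Also $H_{24}>0$: otherwise the noise is at most $t_*+a$ almost surely, which would give $U_1(x)=1/2$. So (8) is the equality case of the Cauchy–Schwarz inequality. Hence $\nu(t+a)=\lambda(a)\nu(t)$ for almost every $t>t_*$, with $\lambda(a)>0$.

Integrating, the function $Q(t)=-\log F(t)=\int_t^\infty\nu$ satisfies $Q(t+a)=\lambda(a)Q(t)$ for all $t>t_*$. It is continuous, nonincreasing and somewhere positive, so it is positive throughout. The number
$$-\beta:=\lim_{t\to\infty}\frac{\log Q(t)}{t}=\frac{\log\lambda(a)}{a}$$
is the same for all our values of $a$. Thus the continuous function $\log Q(t)+\beta t$ has two incommensurable periods, so it is constant.

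Therefore $F(t)=\exp(-ce^{-\beta t})$ for $t>t_*$, with $c>0$. Since $F(t)\to1$, we have $\beta>0$. Continuity of $F$ forces $t_*=-\infty$. ∎

In particular, Gaussian, uniform, exponential and logistic noise each admit a four-team race with nonnegative gains and no pure equilibrium.

### 4.5 Complexity of Deciding Pure Nash Equilibrium - Uncertain Progress

We return to the objective of [1], now taken in expectation:
$$U_i(x)=\mathbb E\Big[x_i+\varepsilon_i-\max_{j\ne i}(x_j+\varepsilon_j)\Big].\tag{9}$$

**Theorem 5 (Dichotomy).** *Fix a noise law with finite variance, and use objective (9).*

1. *If the law is Gumbel or a point mass, every finite race has a pure Nash equilibrium.*
2. *Otherwise, for every $n\ge4$ some duel has none. Moreover, it is NP-hard to decide whether a binary race with rational data has a pure Nash equilibrium, when the number of teams is part of the input.*

*Proof.* We may center the noise. Then $U_i=x_i-B(x_{-i})$ for the benchmark $B(\xi)=\mathbb E\max_j(\xi_j+\varepsilon_j)$. Part 1 follows from Theorems 3 and 1.

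Suppose $U$ is duel-stable for some $n\ge4$. By Theorem 3, $B-B_\beta$ is constant for some $\beta$. Since $B-\max$ is bounded, $\beta\in(0,\infty]$.

If $\beta=\infty$, letting $\xi_1\to\infty$ shows that the constant is zero. So $\mathbb E\max_j\varepsilon_j=\mathbb E\varepsilon_1$, and the law is a point mass.

If $\beta<\infty$, we are in the setting of Yellott's theorem [16], for which we include a short argument. The right derivative of $B$ in $\xi_1$ is $\Pr[\varepsilon_j-\varepsilon_1\le\xi_1-\xi_j\text{ for all }j]$. So $(\varepsilon_2-\varepsilon_1,\varepsilon_3-\varepsilon_1)$ has the same law as under Gumbel noise. Let $\chi$ be the characteristic function of the noise divided by the nowhere vanishing Gumbel characteristic function $\Gamma(1-\mathrm it/\beta)$. Then $\chi(s)\chi(t)\chi(-s-t)=1$. Taking $t=0$ gives $\chi(s)\chi(-s)=|\chi(s)|^2=1$, and so $\chi(s+t)=\chi(s)\chi(t)$. Hence $\chi(t)=e^{\mathrm ict}$, and the law is Gumbel.

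It remains to prove hardness for all other laws. We reduce from 3-SAT, using variable and clause teams as in [1].

**Game Construction:** Fix a four-team duel with no pure equilibrium. By continuity we may take its data rational. By adding multiples of $\mathbf 1$ to its first two columns, we may assume $\delta_1=\delta_2=1$. Let $M$ bound the absolute values of the coordinates of its outcomes. Let $\eta\in(0,1)$ be a lower bound on the gain at each step of its cycle. Let $s$ be the standard deviation of the noise.

Given a formula, add for each variable $y$ a new variable $y'$ and the clauses $y\vee y'$ and $\neg y\vee\neg y'$. This preserves satisfiability. The all-zero assignment now fails, and so does every assignment that differs from a satisfying one in one variable.

Let $N\ge2$ be the new number of variables. For $a\in\{0,1\}^N$, let $|a|$ be its number of ones, and let $t_C(a)$ be the number of true literals in clause $C$. The race has three kinds of teams:

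- $N$ *variable teams* choose $a$, and each has progress $0$.
- Each clause $C$ has a *clause team*, with a zero column and progress $\Lambda\big(2|a|+1-(2N+2)\,t_C(a)\big)$.
- Four *duel teams* have their progress from the fixed duel, each increased by $\Lambda(2-3|a|)$.

Progress is affine in the actions, so this is a binary race. With $n$ the total number of teams, choose an integer $\Lambda=O(n)$ with $\Lambda>2(M+ns)$ and $\Lambda>ns^2/\eta$. The construction takes polynomial time.

Define
$$T(a)=\begin{cases}2&\text{if }a=0,\\0&\text{if $a$ is satisfying},\\2|a|+1&\text{otherwise.}\end{cases}$$
The best rival of a variable team has progress within $M$ of $\Lambda T(a)$. Noise changes the expected maximum by at most $ns$. So a variable team strictly prefers any profile with a smaller value of $T$.

We need one more estimate. Suppose one rival leads each member of a set of other rivals by at least $\Lambda/2$. Since $(X-c)^+\le X^2/(4c)$ for $c>0$, deleting that set lowers the expected maximum by at most
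$$n\,\mathbb E(\varepsilon_1-\varepsilon_2-\Lambda/2)^+\le ns^2/\Lambda<\eta.\tag{10}$$

**Direction (satisfiable $\Rightarrow$ equilibrium).** Let $a$ be satisfying, and let both active duel teams open. Any deviation by a variable team raises $T$. The variable teams lead all others by at least $\Lambda/2$. By (10), an active duel team that closes loses $1$ in progress and lowers its benchmark by less than $\eta$. The remaining teams have no effect on the outcome. So the profile is an equilibrium.

**Direction (equilibrium $\Rightarrow$ satisfiable).** Suppose $a$ is not satisfying. If $a\ne0$, any open variable team lowers $T$ by closing. If $a=0$, the duel teams lead all others by at least $\Lambda/2$. By (10), every step of their cycle remains profitable, so one of them deviates. In both cases the profile is not an equilibrium. ∎

Thus Gaussian noise of any fixed positive variance, however small, turns guaranteed existence into an NP-hard question. With three teams this cannot happen. The benchmark in (9) is convex, so every binary race has a pure equilibrium by Proposition 1.

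## 5 Nash Equilibrium - Continuous Actions

We now allow arbitrary compact menus. These cover partial openness, as well as combinations of discrete and continuous decisions about weights, code and data.

**Corollary 1.** *If a competitive objective has a common bar, every race has a pure Nash equilibrium. For $n\ge4$, the converse holds for the objectives covered by Theorems 2–5.*

*Proof.* Replace each menu by a finite $1/k$-net inside it. By Theorem 1, this finite race has a pure equilibrium. By compactness, a subsequence of these equilibria converges. Every deviation in the original race is a limit of deviations in the nets, so by continuity the limit is an equilibrium. The converse follows from Theorems 2–4, because duels are races and (9) is a benchmark objective. ∎

The converse uses discrete menus. If all menus are line segments, the concavity argument of [1] gives existence for every convex benchmark. For objective (9), allowing every intermediate degree of openness therefore restores the equilibria that noise can destroy.

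## 6 Discussion

For competitive objectives, release decisions converge under all additive spillovers exactly when the teams behave as if they were measured against one common bar. With four or more teams, the same condition is necessary for equilibrium existence within each class treated in Theorems 2–5. Among benchmarks it leaves only the exponential means and their limits. Among the noisy winner-takes-all races considered here, it leaves only the logit contest.

This matters for how race models are used. The lead over the best rival and the logit winning probability both guarantee a pure equilibrium, while nearby specifications need not. A policy conclusion that relies on that guarantee depends on the chosen form. Conversely, a designer who sets the teams' rewards can ensure convergence without knowing the spillovers, by paying each team for its progress relative to a common bar.

Our negative results show that unstable spillover patterns exist. They do not measure how often such patterns arise in practice. We also leave open the classification for three teams, objectives that differ across teams, and private information about the gains.
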